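\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\KL}[2]{\mathsf{KL}(#1\,\|\,#2)}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Cross}{\operatorname{Cross}}
\newcommand{\Zm}{Z^{\mathrm{md}}}
\newcommand{\Gd}{\widetilde G}
\newcommand{\Pd}{\widetilde P}

\title{Sampling planar perfect matchings in $n^{\epsilon}$ parallel time\\ with polynomial work}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Masked diffusion models turn conditional marginals into samples, and a basic question is how few sequential steps this takes. The standard explicit test case is the distribution of perfect matchings in a planar graph. All of its conditional marginals can be computed in polylogarithmic parallel time, yet the fastest published sampler with polynomial work takes parallel time $\widetilde O(n^{1/4})$. We show that the optimal exponent is zero. For every fixed $\epsilon>0$, perfect matchings of any weighted planar graph, bipartite or not, can be sampled in parallel time $\widetilde O(n^\epsilon)$ with polynomial work. The same holds for zero-field planar Ising spin glasses at every temperature.

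The sampler is a form of speculative decoding. We build a draft distribution out of polynomially smaller planar instances and prove that, on a balanced cut, its log-likelihood ratio with the target is only $\widetilde O(n^\epsilon)$. The proof rests on a new inequality for three disjoint alternating paths, valid in every weighted graph.
\end{abstract}

\tableofcontents

\section{Introduction}

A masked diffusion model accesses a distribution through its conditional marginals. Revealing one coordinate per step gives an exact sample, as in the classical reduction from sampling to counting~\cite{JVV86}. The hope is to use far fewer steps. Chen, Cong and Li~\cite{CCL25} determined the error of every random unmasking schedule and showed that roughly $\min(\mathrm{TC},\mathrm{DTC})\log n$ steps suffice, where $\mathrm{TC}$ and $\mathrm{DTC}$ are the total correlation and the dual total correlation. If a step may contain polynomially many queries, then $\widetilde O(\sqrt n)$ steps suffice for every distribution~\cite{ABC25}, and some distributions require polynomially many~\cite{AGR24}.

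\medskip\noindent\textbf{When the marginals are explicit.}
The lower bounds hide the distribution inside an oracle. For several classical distributions nothing is hidden: the marginals are ratios of determinants and can be computed in $\mathsf{NC}$. Anari, Hu, Saberi and Schild~\cite{AHSS21} asked whether these distributions can also be sampled in parallel. Arborescences~\cite{AHSS21}, Eulerian tours and determinantal point processes~\cite{AHL23} can. The remaining challenge on their list is planar perfect matchings, a special case of a question of Mulmuley, Vazirani and Vazirani~\cite{MVV87}.

Here both $\mathrm{TC}$ and $\mathrm{DTC}$ can be linear in $n$, and one edge can determine linearly many others. The known samplers apply a black-box method to a planar separator, and their parallel time has improved from $\widetilde O(n^{1/2})$ to $\widetilde O(n^{1/3})$~\cite{AGR24} and then to $\widetilde O(n^{1/4})$~\cite{ABC25}. This leaves a basic question.
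\begin{center}
\emph{With polynomial work, does sampling a planar perfect matching take $n^{\Omega(1)}$ sequential steps?}
\end{center}

\subsection{Result 1: The exponent is zero}

Let $G$ be an $n$-vertex planar graph that has a perfect matching, with positive rational edge weights $w$ of at most $L$ bits each. Let $\mu_G(M)\propto\prod_{e\in M}w(e)$ be the resulting law on perfect matchings.

\begin{theorem}[Main theorem]\label{thm:main}
For every fixed integer $k\ge1$ there is a randomized PRAM algorithm that, given $G$ and $\delta\in(0,1/2)$, outputs a sample within total variation distance $\delta$ of $\mu_G$. With $N=n+L+1/\delta$, it has depth $n^{1/k}\polylog N$ and work $\poly(N)$.
\end{theorem}

The degree of the polynomial grows with $k$. So the theorem does not put the problem in $\mathsf{RNC}$, and we leave that question open. It does rule out every polynomial lower bound on the depth.

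Configurations of a planar Ising model correspond, up to a global spin flip in each component, to perfect matchings of a weighted planar graph of linear size~\cite{Fis66}. This gives the following.

\begin{corollary}
The same bounds hold for sampling the zero-field Ising model on any planar graph, with arbitrary ferromagnetic and antiferromagnetic couplings given by rational Boltzmann factors.
\end{corollary}

\subsection{Result 2: A draft for a balanced cut}

The schedules of~\cite{CCL25} pay for the information that product distributions miss. We replace product distributions by a richer class, which misses much less.

\begin{definition}[Assembly]
An \emph{assembly} is a weighted graph with a perfect matching whose vertices are partitioned into \emph{blocks}, with some vertices designated as \emph{ports}. Every edge is either \emph{internal} or a \emph{link}. Internal edges stay within a block, and the graph they form on a block remains planar when one new vertex is joined to all ports of the block. Links join two ports. The assembly has \emph{width} $W$ if the links between any two ports have total weight in $[1/W,W]$.
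\end{definition}

An assembly is far from planar. Still, we will see that an assembly of polynomial width can be sampled in polylogarithmic depth from a stock of samples of its blocks.

To state the next result, suppose each edge $e=uv$ in a set $F$ is replaced by a path $u\,s_e\,t_e\,v$. We call $s_et_e$ a \emph{marked} edge, give it weight $1$, and make the other two weights multiply to $w(e)$. Perfect matchings keep their weights, and $e$ is used exactly when its marked edge is not. The \emph{pattern} of a matching is the string in $\{0,1\}^F$ recording its marked edges, in a fixed order.

\begin{theorem}[A draft for a balanced cut]\label{thm:draft}
Let $G$ be as above and connected, and let $1\le B\le n$ and $\delta\in(0,1/2)$. In depth $\polylog N$ and work $\poly(N)$, one can find either a vertex whose removal leaves components of at most $n/2$ vertices, or an edge set $F$ and an assembly $\Gd$ with the following properties.
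\begin{enumerate}
\item Every component of $G-F$ has at most $n/2$ vertices.
\item $\Gd$ has $O(n)$ vertices, and its blocks have at most $n/B$ vertices. The vertices $s_e,t_e$ are ports forming singleton blocks, and the marked edges are links. The width is $(n/\delta)^{O(1)}$, with or without the marked edges.
\item Let $P$ and $\Pd$ be the laws of the pattern under $\mu_G$ and $\mu_{\Gd}$. With probability at least $1-\delta$ over $z\sim P$, every prefix $a$ of $z$ satisfies $P(a)\le(n/\delta)^{O(B)}\,\Pd(a)$.
\end{enumerate}
\end{theorem}

By the third property, $\widetilde O(B)$ rounds of exact marginals correct the draft. The blocks are the same in every round, so all recursive calls can be made in one batch. The depth is therefore about $B$ \emph{plus} the depth for instances of size $n/B$, which gives Theorem~\ref{thm:main}.

\subsection{Result 3: Three disjoint paths}

The draft discards the interiors of about $B$ regions. We must show that each region influences the cut through at most two alternating paths. For maximum-weight matchings, such statements come from Edmonds' duality~\cite{Edm65}: each optimal matching crosses a tight odd cut once. At positive temperature there need not be any such cut. The following inequality takes its place.

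Let $H$ have nonnegative edge weights $w$ and nonnegative \emph{monomer weights} $\lambda_v$. Write $\Zm(H)$ for the sum, over all matchings, of the product of the weights of the edges used and of the unmatched vertices. Fix three distinct vertices $t_1,t_2,t_3$, called \emph{tips}. For $S\subseteq\{1,2,3\}$ put $f(S)=\Zm(H-\{t_i:i\in S\})$. Let $\mathcal E$ be either the four even subsets or the four odd subsets, and define
\[
E=\Big(\prod_{S\in\mathcal E}f(S)\Big)^{1/2},\qquad M=\max_S f(S)f(S^c),
\]
\[
T=\sum_{\gamma_1,\gamma_2,\gamma_3}\Zm(H-\gamma_1-\gamma_2-\gamma_3)^2\prod_{i=1}^3w(\gamma_i)\,\lambda_{\mathrm{end}(\gamma_i)}.
\]
The sum is over vertex-disjoint paths, where $\gamma_i$ starts at $t_i$ and may have no edges. Here $w(\gamma_i)$ is the product of its edge weights, and subtracting a path deletes its vertices.

\begin{theorem}[Three-path inequality]\label{thm:three}
Let $\eta=10^{-3}$. Then $T\le E$, and $T\le10^3\,E\,(E/M)^{\eta}$ whenever $M>0$.
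\end{theorem}

So if one parity class is much heavier than the other, three disjoint paths are rare even on the scale of the lighter class.

\subsection{Related work}

\noindent\textbf{Parallel sampling via counting.}
The bounds $\widetilde O(n^{1/3})$ and $\widetilde O(n^{1/4})$ are due to Anari, Gao and Rubinstein~\cite{AGR24} and to Anari et al.~\cite{ABC25}. Both use speculative decoding~\cite{LKM23} with a product distribution as the draft. Our correction step follows~\cite{ABC25} in accepting whole sequences at once. The new ingredient is the draft.

\medskip\noindent\textbf{Perfect matchings in general graphs.}
Odd sets obstruct the usual Markov chains in nonbipartite graphs~\cite{SVW18}. The recent sequential approximation scheme of OpenAI~\cite{OAI26} overcomes this by balancing the vertex scales, organizing the graph by bottleneck weights, and adding weak auxiliary edges. We take these three ideas from that work, and we use its hole bound (Theorem~\ref{thm:hole}) as a black box.

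\medskip\noindent\textbf{Exchanging alternating paths.}
Swapping two matchings along a path is a classical tool~\cite{HL72,JS89}. Rabinovich, Sinclair and Wigderson~\cite{RSW92} studied it as a population dynamics. Exchanges between replicas at different temperatures go back to Swendsen and Wang~\cite{SW86} and also appear in~\cite{OAI26}. We use such an exchange to sample assemblies, in a recursion modeled on multilevel Picard iteration~\cite{EHJK21}. The stopping argument behind Theorem~\ref{thm:three} is modeled on the reverse H\"older inequality for $A_\infty$ weights~\cite{CF74}.

\section{Technical preliminaries}

\subsection{Notation}

Auxiliary graphs may have parallel edges. We write $Z(H)$ for the total weight of the perfect matchings of $H$, and $R_H(u,v)=Z(H-u-v)/Z(H)$ for $u\ne v$. \emph{Scaling} a vertex multiplies the weights of all its edges by one positive number. This does not change $\mu_H$. The union of two matchings consists of alternating paths and cycles, where a common edge counts as a cycle of length two. Swapping the matchings on a component preserves the product of their edge weights. Constants in $O(\cdot)$, and the constants $C$, are absolute except in Section~\ref{sec:main}, where they may depend on $k$.

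\subsection{Oracle model}

The only oracle we need is $Z(H)$ for weighted planar $H$. It is computable exactly in $\mathsf{NC}$ by Kasteleyn's method~\cite{Kas67,Vaz89}, as are planar embeddings and connected components. Conditioning on an edge deletes either the edge or its endpoints. Hence the probability under $\mu_G$ of any partial assignment is computable in $\mathsf{NC}$, and so is $R_G$. Biased coins are simulated with polynomially many random bits, at negligible error.

\subsection{The hole bound}

Define the \emph{bottleneck weight} $\beta(u,v)=\max\{1,\ \max_\gamma\min_{e\in\gamma}w(e)\}$, where $\gamma$ ranges over paths from $u$ to $v$. A \emph{pairing} $\Pi$ is a set of disjoint pairs of vertices, and $H-\Pi$ deletes those vertices.

\begin{theorem}[{\cite[Section 3, ``Logical hole bound'']{OAI26}}]\label{thm:hole}
Let $H$ be a complete graph with positive weights on an even number $n$ of vertices. Suppose $\max_vR_H(u,v)\in[1/4,1]$ for every $u$. Then every pairing $\Pi$ satisfies
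\[
Z(H-\Pi)\prod_{uv\in\Pi}\beta(u,v)\le2D_0^{|\Pi|}Z(H),\qquad D_0=10^8(n+1)^4.
\]
\end{theorem}

Letting the weights of nonedges tend to zero extends this to any graph with a perfect matching whose row maxima lie in $(1/4,1)$.

\section{Three disjoint paths: proof of Theorem~\ref{thm:three}}

A \emph{state} is a weighted graph together with its tips and a choice of $\mathcal E$. Put $\Phi=E(E/M)^\eta$, with $\Phi=0$ if $M=0$.

Overlay two matchings counted by $f(S)f(S^c)$. Each tip is present in exactly one of the two graphs, so it starts a path. That path ends at an unmatched vertex or at another tip. The overlays in which no two tips are joined have total weight exactly $T$. In particular $T\le M$.

\medskip\noindent\textbf{Splitting a state.}
Write the vector of weights at $t_1$, consisting of its edge weights and its monomer weight, as a sum of nonnegative vectors. Each summand defines a state. The quantity $T$ is additive under this splitting, and so is every product $f(S)f(S')$ with $1\in S\triangle S'$. By Cauchy--Schwarz, the values of $E$ over the parts sum to at most the original value. A part with only one nonzero weight at $t_1$ is of one of three kinds.
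\begin{itemize}
\item \emph{Dead}: the weight is on an edge to another tip. Then $T=0$.
\item \emph{Finished}: it is the monomer weight $\lambda$. Define $g(S)$ for $S\subseteq\{2,3\}$ as we defined $f$, but in $H-t_1$. Put $a=g(\emptyset)g(\{2,3\})$ and $b=g(\{2\})g(\{3\})$. The overlay argument gives $T\le\lambda\min(a,b)$, while $E=\lambda\sqrt{ab}$ and $M=\lambda\max(a,b)$. Hence $T\le\Phi\le E$.
\item \emph{Moving}: it is a weight $c$ on an edge to a vertex $u$ that is not a tip. We \emph{advance} the state: delete $t_1$, make $u$ the first tip, multiply all weights at $u$ by $c$, and relabel each $S$ as $S\triangle\{1\}$. This preserves $T$, $E$, $M$ and all the products above, and it removes a vertex.
\end{itemize}
Induction on the number of vertices now gives $T\le E$.

\medskip\noindent\textbf{One round.}
If $T=0$ or $T\ge M/4$, call the state \emph{easy}. Then $T\le4^\eta\Phi$, because $T\le E$. We show that any other state can be decomposed into dead, finished and \emph{stopped} states, with $T$ additive, so that
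\begin{equation}\label{eq:round}
\sum_{\text{finished}}T\le2\Phi,\qquad\sum_{\text{stopped}}\Phi\le0.996\,\Phi,\qquad\sum_{\text{stopped}}E\le0.996\,E.
\end{equation}

Choose $A\in\mathcal E$ with $M=f(A)f(A^c)$. Since $T<M/4$, some two tips, say $t_1$ and $t_2$, are joined in overlays of total weight $J\ge M/4$. Put
\[
U=f(A)f(A\triangle\{1,2\}),\quad V=f(A^c)f(A^c\triangle\{1,2\}),\quad U'=f(A\triangle\{1,3\})f(A\triangle\{2,3\}).
\]
We keep $A$ fixed during the round, up to relabeling. Then $J,U,V,U'$ are additive under splitting and are preserved by advancing. In every state,
\begin{equation}\label{eq:UV}
E^2=UU',\qquad J\le\sqrt{UV}\le M.
\end{equation}
Only the bound on $J$ needs an argument. We have $J=\sum_\gamma w(\gamma)a_\gamma b_\gamma$, summed over paths from $t_1$ to $t_2$ that avoid $t_3$ and have the length parity dictated by $A$. Here $a_\gamma$ and $b_\gamma$ are the values of $\Zm$ on $H-\gamma$, with $t_3$ deleted or kept as in $A$ and $A^c$ respectively. The same paths occur in the overlays counted by $U$ and $V$, so $U\ge\sum w(\gamma)a_\gamma^2$ and $V\ge\sum w(\gamma)b_\gamma^2$. Cauchy--Schwarz gives the bound.

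Use the subscript $0$ for initial values, and set $r=V_0/(64U_0)$. Given a state with $V\ge rU$, split it into parts with one nonzero weight at $t_1$. If some parts have $V<rU$, merge them with a common fraction of all the other parts, choosing the fraction so that the merged state has $V=rU$ exactly. Declare the merged state stopped. What remains of each other part has $V\ge rU$. Advance the moving parts and treat them in the same way. The process ends, since advancing removes a vertex.

Let $\theta$ be the fraction of $U_0$ carried by stopped states. By~\eqref{eq:UV} and Cauchy--Schwarz,
\[
\tfrac14\sqrt{U_0V_0}\le J_0\le\big(\theta/8+\sqrt{1-\theta}\,\big)\sqrt{U_0V_0},
\]
so $\theta\le63/64$. Since $E=\sqrt{UU'}$, this gives the third bound in~\eqref{eq:round}. Next, every stopped or finished state with $E>0$ satisfies
\[
\Phi\le E^{1+\eta}(UV)^{-\eta/2}\le r^{-\eta/2}\,U^{(1-\eta)/2}(U')^{(1+\eta)/2}.
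\]
At the initial values, the right-hand side is at most $32^\eta\Phi_0$, because $\sqrt{U_0V_0}\ge J_0\ge M_0/4$. By H\"older's inequality, the finished states have total $\Phi$ at most $32^\eta\Phi_0\le2\Phi_0$. The stopped states have total $\Phi$ at most $32^\eta(63/64)^{(1-\eta)/2}\Phi_0\le0.996\,\Phi_0$. This proves~\eqref{eq:round}.

\medskip\noindent\textbf{Iterating.}
Apply a new round to each stopped state that is not easy, choosing $A$ and the pair of tips afresh. After $j$ rounds, the bound $T\le E$ on the remaining states gives
\[
T\le2\Phi\sum_{i<j}0.996^i+0.996^jE.
\]
Letting $j\to\infty$ completes the proof.\qed

\section{Constructing the draft: proof of Theorem~\ref{thm:draft}}

\subsection{The tree of a weighted graph}

For nodes $x,y$ of a tree, put $\rho(x,y)=2^{-\mathrm{dist}(x,y)}$. Then $\rho(x,y)\rho(y,z)\le\rho(x,z)$, with equality when $y$ lies on the geodesic from $x$ to $z$.

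Suppose each vertex of a graph $H$ is \emph{located} at a node of the tree, and extend $\rho$ to vertices accordingly. We also allow a vertex to be located at infinity, where $\rho=0$. We call $H$ \emph{$\kappa$-tame}, for $\kappa\ge1$, if
\[
Z(H-\Pi)\prod_{uv\in\Pi}\rho(u,v)\le\kappa^{|\Pi|}Z(H)\qquad\text{for every pairing }\Pi.
\]
For nodes $p,q$, define
\[
\sigma_H(p,q)=\rho(p,q)+\sum_{u\ne v}\rho(p,u)R_H(u,v)\rho(v,q).
\]
This is the factor by which $Z(H)$ changes if we add two vertices $\hat p,\hat q$, located at $p,q$ and joined to all vertices and to each other with weights $\rho$.

\begin{lemma}\label{lem:tree}
Given an integer $K\le\poly(N)$, in depth $\polylog N$ and work $\poly(N)$ we can scale the vertices of $G$ and build a rooted tree whose leaves are the vertices of $G$, all at the same level. The leaves below any node form a connected set in $G$, called its \emph{cluster}, and clusters in the last $K+1$ levels are singletons. Moreover:
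\begin{enumerate}
\item[(a)] $w(uv)\le\rho(u,v)$ for every edge;
\item[(b)] $G$ is $\kappa$-tame with $\kappa=8D_0$;
\item[(c)] $\sigma_G(p,q)\ge n^{-O(1)}/\rho(p,q)$ whenever one of $p,q$ is an ancestor of the other.
\end{enumerate}
\end{lemma}

\begin{proof}
We first balance $G$ by Ruiz's iteration~\cite{Rui01}. Let $r_u=\max_vR_G(u,v)>0$. In each round, scale every $u$ by a number within $1\%$ of $\sqrt{r_u}$. This divides $R_G(u,v)$ by the two scales. After the first round all $r_u\le1.03$, and each later round replaces $r_u$ by at least $\sqrt{r_u}/1.04$. After $O(\log N)$ rounds all $r_u$ lie in $[0.8,1.03]$. Doubling all weights makes Theorem~\ref{thm:hole} applicable.

The root, at level $0$, has all vertices as its cluster. The nodes at level $h\ge1$ are the components of the graph of edges of weight at least $4^h$. Stop at a level $h_*=\poly(N)$ large enough for the condition on singletons. Leaves $u\ne v$ meet at level $\ell(u,v)=\lfloor\log_4\beta(u,v)\rfloor$, so $\rho(u,v)=4^{\ell(u,v)-h_*}$. Now divide all weights by $4^{h_*+1}$. This gives (a) and (b). It also gives each vertex $v$ a partner $v'$ with $R_G(v,v')\ge4^{h_*}$.

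For (c) we need two facts. First, (b) implies $\sigma_G(x,y)\le(1+n^2\kappa)/\rho(x,y)$ for all nodes $x,y$. Second, if $y$ lies on the geodesic from $x$ to $z$, then
\begin{equation}\label{eq:sub}
\sigma_G(x,z)\le2\,\sigma_G(x,y)\,\sigma_G(y,z).
\end{equation}
To see this, overlay perfect matchings of $G+\hat x+\hat z$ and of $G$. The path from $\hat x$ to $\hat z$ has a first edge $ab$ whose geodesic contains $y$. Replace it, in its own matching, by edges $a\hat y$ and $\hat y'b$ to two new vertices located at $y$. By (a), the weight does not decrease. Swap the two matchings along the path from $\hat y'$ to $\hat z$. One matching now covers $G$, $\hat x$ and one copy of $\hat y$, and the other covers $G$, $\hat z$ and the other copy. The map is injective once we record which matching contained $ab$. This proves~\eqref{eq:sub}.

Now let $p,q$ be ancestors of a leaf $v$. We have $\sigma_G(v,v')\ge4^{h_*}\ge1/\rho(v,v')$. If $p$ and $q$ lie on the geodesic from $v$ to $v'$, apply~\eqref{eq:sub} twice and bound the two outer factors by the first fact. This gives (c). In general, (b) gives $4^{\ell(v,v')}\le\kappa$, so $p$ and $q$ are within distance $O(\log n)$ of that geodesic. Moving them onto it changes $\sigma_G$ and $\rho$ by factors $n^{O(1)}$.
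\end{proof}

Next we put Theorem~\ref{thm:three} in the form we need. Fix nodes $p,q$. A path $\gamma$ from $u$ to $v$ has value $\val(\gamma)=\rho(p,u)w(\gamma)\rho(v,q)$, and the empty path has value $\rho(p,q)$. Define
\[
\Theta_{p,q}(H)=\sum_{\gamma_1,\gamma_2,\gamma_3}\Big(\frac{Z(H-\gamma_1-\gamma_2-\gamma_3)}{Z(H)}\Big)^2\prod_{i=1}^3\val(\gamma_i),
\]
summed over ordered triples of vertex-disjoint, possibly empty paths.

\begin{lemma}\label{lem:theta}
If $H$ is $\kappa$-tame and has $m$ vertices, then $\Theta_{p,q}(H)\le(m\kappa)^{O(1)}\min\{1,\sigma_H(p,q)^{-\eta}\}$.
\end{lemma}

\begin{proof}
Add three tips located at $p$, each joined to every vertex $u$ of $H$ with weight $\rho(p,u)$. Give every vertex $v$, including the tips, monomer weight $\rho(v,q)/(2m\kappa)$. Then $T\ge(2m\kappa)^{-3}Z(H)^2\,\Theta_{p,q}(H)$.

Let $f_j$ be the value of $\Zm$ when exactly $j$ tips are present. Keeping only the terms with one unmatched vertex gives $f_1\ge Z(H)\sigma_H(p,q)/(2m\kappa)$. In $f_0$, pair the unmatched vertices arbitrarily. Tameness gives $f_0\le(1+1/(2m))^mZ(H)\le2Z(H)$. In $f_2$ there are at most $(m+1)^2$ choices for the tips. If both are matched, pair their partners. If only one is matched, to $u$, then some vertex $v$ of $H$ is unmatched, and we pair $u$ with $v$ using $\rho(u,p)\rho(p,q)\rho(q,v)\le\rho(u,v)$. Pair the other unmatched vertices of $H$ as before. This gives $f_2\le2(m+1)^2\kappa Z(H)$.

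Choose the parity class with $E=(f_0f_2^3)^{1/2}$, and note that $M\ge f_1f_2$. Theorem~\ref{thm:three} gives both $T\le(f_0f_2^3)^{1/2}$ and $T\le10^3f_0^{(1+\eta)/2}f_2^{(3+\eta)/2}f_1^{-\eta}$.
\end{proof}

\subsection{The cut and the parts}

Apply Lemma~\ref{lem:tree} with $K=\lceil C\log(n/\delta)\rceil$ for a large constant $C$.

\medskip\noindent\textbf{The central node.}
Count one fixed vertex twice, so that the total count $n+1$ is odd. Call a vertex set \emph{large} if it holds more than half of the count, and \emph{small} otherwise. A cluster $D$ is \emph{central} if all components of $G-D$ are small.

Two disjoint clusters $D,D'$ cannot both be central. Indeed, if $D$ is central, then the component of $G-D$ containing $D'$ is small. Its complement is large, connected and disjoint from $D'$. So the nodes with central clusters form a path down from the root. Let $c$ be the last node on this path, $h$ its level, and $V_c$ its cluster. If $V_c$ is a single vertex, we output it and stop. Assume from now on that it is not.

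For a noncentral cluster $D$, let its \emph{filling} $\overline D$ be the complement of the large component of $G-D$. The filling is small and connected, and its complement is connected. Every edge leaving $\overline D$ starts in $D$.

Any two fillings are nested or disjoint. This is clear for nested clusters. For disjoint $D,D'$, if $D'$ lies in a small component of $G-D$ then $\overline{D'}\subseteq\overline D$, and symmetrically. Otherwise $\overline D$ is a connected set that avoids $D'$ and meets the large component of $G-D'$, so it avoids $\overline{D'}$.

\medskip\noindent\textbf{The cut.}
Let $F$ consist of the edges that meet $V_c$ and do not lie inside the filling of any child of $c$. Every edge leaving a maximal such filling belongs to $F$. So each component of $G-F$ lies in a filling or in a component of $G-V_c$, and is small. This is property 1.

The geodesic of each edge $e=uv$ in $F$ contains $c$. Subdivide $e$ with $w(us_e)=w(e)/\rho(c,v)$ and $w(t_ev)=\rho(c,v)$, and locate $s_e,t_e$ at $c$. Call the resulting graph $G'$, and let $m=O(n)$ be its number of vertices.

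Properties (a) and (c) of Lemma~\ref{lem:tree} clearly hold for $G'$. Property (b) holds as well. If a pairing contains $s_e$ but not $t_e$, then $t_e$ must be matched to $v$, and we replace $s_e$ by $v$ in the pairing. The opposite case is symmetric. If the pairing contains both, we drop them and, unless they were paired together, pair their partners. By (a) and the triangle inequality, each such step bounds the left-hand side of the tameness inequality by the corresponding quantity with $e$ unsubdivided. No step increases the number of pairs.

\medskip\noindent\textbf{The parts.}
Let $c'$ be the ancestor of $c$ at level $\max(h-K,0)$. Call a node \emph{deep} if it is a descendant of $c'$ at level $h+K$. Deep clusters are noncentral. We partition the vertices of $G'$ into \emph{parts}, each with a \emph{site} in the tree.
\begin{itemize}
\item Each maximal filling $\overline D$ of a deep cluster is a part. Its site is the deep node of $D$. The part is \emph{heavy} if $|\overline D|>n/B$ and \emph{light} otherwise.
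\item The remaining vertices of $G$, if any, form the \emph{exterior}, with site $c'$. They lie outside the cluster of $c'$, so in this case $c'$ is at level $h-K$.
\item Each $s_e$ and each $t_e$ is a part with site $c$.
\end{itemize}
No edge of $F$ lies inside a part. For a deep cluster $D\subseteq V_c$, the set $\overline D$ lies in the filling of a child of $c$. For $D$ disjoint from $V_c$, the set $\overline D$ avoids $V_c$, since otherwise the large component of $G-D$ would avoid $V_c$. The exterior also avoids $V_c$.

Write $p_u$ for the site of the part containing $u$. Any two sites are at distance at most $4K$. If an edge $uv$ of $G'$ joins different parts, then the geodesic from $u$ to $v$ passes through $p_u$ and then $p_v$. The heavy parts and the exterior are called \emph{special}. There are at most $B+1$ special parts.

\subsection{The draft}

The \emph{ports} are the vertices of special parts, the vertices $s_e,t_e$, and the vertices of light parts that have a neighbor in another part. Join every two ports $u,v$ by a new \emph{virtual} edge of weight
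\[
\rho(u,p_u)\,\rho(p_u,p_v)\,\rho(p_v,v)/\kappa_1\le\rho(u,v)/\kappa_1,\qquad\kappa_1=2m^2\kappa.
\]
Call the result $G^+$. Sum over the set of virtual edges used, and apply the tameness of $G'$. This shows that $Z(G^+)\le2Z(G')$ and that $G^+$ is $2\kappa$-tame. It follows that $\sigma_{G^+}\ge\sigma_{G'}/2$.

The edges of $G'$ inside special parts are called \emph{private}. \textbf{The draft $\Gd$ is $G^+$ with its private edges deleted.} It has a perfect matching, because each private edge is parallel to a virtual one. Its blocks are the light parts and the remaining single vertices. Its links are the virtual edges and the edges of $G'$ between different parts. The planarity condition holds for a light part because we can contract its connected complement in $G$ to one vertex.

Finally, scale every port $u$ by $1/\rho(u,p_u)$, in both $G^+$ and $\Gd$. Each link $uv$ now satisfies
\begin{equation}\label{eq:link}
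w(uv)\le\rho(p_u,p_v)\le1,
\end{equation}
and each virtual edge has weight $\rho(p_u,p_v)/\kappa_1$. So the width is at most $W=2^{4K}\kappa_1$. This is property 2.

From now on, locate each port at its site and every other vertex at infinity. The virtual edges make $\Gd$ $\kappa_1$-tame. For $G^+$, the scaling and relocation can only decrease $\Theta_{p,q}$. Indeed, the scales cancel at interior vertices of a path, and the factor $\rho(p,u)$ at an endpoint becomes either $\rho(p,p_u)\rho(p_u,u)$ or $0$. Lemmas~\ref{lem:tree} and~\ref{lem:theta} therefore give
\begin{equation}\label{eq:thetas}
\Theta_{p,q}(\Gd)\le n^{O(1)},\qquad\Theta_{p,q}(G^+)\le n^{O(1)}2^{-\eta K}
\end{equation}
whenever $p,q$ are at distance $K$ and one is an ancestor of the other. The exponents of $n$ do not depend on $K$.

\subsection{The draft is close to the target}

Let $X\sim\mu_{G^+}$ and $Y\sim\mu_{\Gd}$ be independent. Delete the private edges from their union. What remains consists of cycles and of paths that begin and end in special parts with edges of $Y$. Call such a path \emph{active} if it contains a marked edge. Call $(X,Y)$ \emph{good} if there are at most $B+1$ active paths.

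\begin{lemma}\label{lem:good}
The pair $(X,Y)$ is good with probability at least $1-\delta/4$.
\end{lemma}

\begin{proof}
Follow each active path from each of its two ends until it first reaches a subdivision vertex. These segments are vertex-disjoint. If the pair is not good, three of them start in the same special part.

Fix this part and let $p$ be its site. If it is heavy, let $q$ be the ancestor of $p$ at level $h$. If it is the exterior, let $q=c$. In both cases~\eqref{eq:thetas} applies, and $q$ lies on the geodesic from $p$ to $c$. Along a segment, the site changes only across links. So each segment has a link whose two sites have $q$ on their geodesic. Truncate the segment after the first such link.

We obtain three disjoint \emph{strands}. A strand is a path $v_0\cdots v_j$ in $\Gd$ whose edges belong alternately to $Y$ and $X$, starting with $Y$. Its first vertex has site $p$, its first and last edges are links, and the geodesic of its last edge contains $q$.

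The $X$-edges of a strand $\gamma$ cover a subpath $\gamma^X$, which is empty if $j=1$. The $Y$-edges cover a subpath $\gamma^Y$. We claim that
\[
w(\gamma)^2\le\val(\gamma^X)\val(\gamma^Y).
\]
If $j\ge2$, every edge except the first and last lies in both subpaths, and those two edges lie in one subpath each. By~\eqref{eq:link}, $w(v_0v_1)\le\rho(p,v_0)\rho(p,v_1)$ and $w(v_{j-1}v_j)\le\rho(v_{j-1},q)\rho(v_j,q)$, which gives the claim. If $j=1$, it follows from $w(v_0v_1)\le\rho(p,q)\rho(v_1,q)$.

Three given disjoint strands occur with probability
\[
\prod_{i=1}^3w(\gamma_i)\cdot\frac{Z(G^+-\gamma_1^X-\gamma_2^X-\gamma_3^X)}{Z(G^+)}\cdot\frac{Z(\Gd-\gamma_1^Y-\gamma_2^Y-\gamma_3^Y)}{Z(\Gd)}.
\]
A strand is determined by either of its two subpaths up to $n^{O(1)}$ choices. By Cauchy--Schwarz and~\eqref{eq:thetas}, the sum over all triples is at most
\[
n^{O(1)}\sqrt{\Theta_{p,q}(G^+)\,\Theta_{p,q}(\Gd)}\le n^{O(1)}2^{-\eta K/2}.
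\]
A union bound over the special parts and the choice of $K$ finish the proof.
\end{proof}

We now exchange the patterns of a good pair. On each active path, delete the edge just before its first marked edge and the edge just after its last one. These are unmarked links, so each has weight at most $1$. In the union of the two remaining matchings, no component contains both a marked edge and a private edge. Swap the matchings on every component that contains a marked edge. At most $4(B+1)$ vertices are left uncovered in total, and all are ports. Complete each matching with virtual edges by a fixed rule.

The result is a pair of perfect matchings of $G^+$ and $\Gd$ with the patterns exchanged. The product of their weights has dropped by a factor of at most $W^{2(B+1)}$. The original pair can be recovered from the lists of added and deleted edges, so the map is at most $m^{O(B)}$-to-one. Hence, for some $\Lambda=(n/\delta)^{O(B)}$ and every set $\mathcal S$ of patterns,
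\[
\Pr[\text{the pattern of $X$ lies in $\mathcal S$, and $(X,Y)$ is good}]\le\Lambda\,\Pd(\mathcal S).
\]
Let $\mathcal S$ be the set of patterns having a prefix $a$ with $P(a)>4\Lambda\Pd(a)$. Summing over the minimal such prefixes gives $4\Lambda\Pd(\mathcal S)\le P(\mathcal S)$. Since $\mu_{G'}\le2\mu_{G^+}$ pointwise, Lemma~\ref{lem:good} yields
\[
P(\mathcal S)\le2\big(\delta/4+\Lambda\Pd(\mathcal S)\big)\le\delta/2+P(\mathcal S)/2.
\]
So $P(\mathcal S)\le\delta$, which is property 3. Beyond Lemma~\ref{lem:tree}, the construction uses only connected components and arithmetic, so it meets the stated depth and work bounds.\qed

\section{Sampling an assembly from its blocks}

Let $H$ be a graph with a set of ports, and let $\lambda>0$. Give a matching that covers all non-ports the weight $w(M)\lambda^{\#\text{unmatched vertices}}$. Let $Z_\lambda(H)$ be the total weight and $\pi_\lambda$ the normalized law. For a block we use only its internal edges.

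Suppose $\lambda^2=(1-s)\lambda'^2$ with $0\le s<1$. For two such matchings $X,Y$, define $\Cross(X,Y)$ as follows. Start from $Y$. For each path component of $X\cup Y$ that has two endpoints unmatched in $Y$, independently with probability $s$, replace its $Y$-edges by its $X$-edges. This takes logarithmic depth. The next lemma is proved in Appendix~\ref{app:cross}. Inside $\mathsf{KL}$ we write a random variable for its law.

\begin{lemma}\label{lem:cross}
There are absolute constants $s_0>0$ and $A\ge1$ such that, if $s\le s_0$ and $X,Y$ are independent, then
\[
\KL{\Cross(X,Y)}{\pi_\lambda}\le\tfrac14\KL{X}{\pi_\lambda}+A\cdot\KL{Y}{\pi_{\lambda'}}.
\]
\end{lemma}

\begin{proposition}\label{prop:assembly}
Let $H$ be an assembly of width $W\ge1$ with at most $m$ vertices, and put $\lambda_0=2mW$. Suppose that for each block we are given $Z_{\lambda_0}$ and $\poly(mW/\delta)$ independent samples from $\pi_{\lambda_0}$, each with total variation error $1/\poly(mW/\delta)$. Then we can sample $\mu_H$ within total variation distance $\delta$. We can also estimate $Z(H)$ within a factor $1\pm\delta$ with probability at least $3/4$. The work is polynomial, and the depth polylogarithmic, in $mW/\delta$ and the bit length.
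\end{proposition}

\begin{proof}
By coupling, we may assume the block samples are exact.

\emph{Sampling at $\lambda_0$.} Take one sample from each block, and include each link $e$ independently with odds $w(e)/\lambda_0^2$. Accept if the union is a matching. With probability at least $3/4$ no link is included, so the trial is accepted. An accepted trial has law $\pi_{\lambda_0}$ on $H$, and parallel repetition makes failure negligible. The acceptance probability equals $Z_{\lambda_0}(H)$ divided by the product of $\prod_e(1+w(e)/\lambda_0^2)$ and the block partition functions. So we can also estimate $Z_{\lambda_0}(H)$.

\emph{Sampling at $\lambda\in[1/\lambda_0,\lambda_0]$.} Choose $\lambda_0\ge\lambda_1\ge\dots\ge\lambda_r=\lambda$ with $r=O(\log\lambda_0)$, so that Lemma~\ref{lem:cross} applies to consecutive values. Let $X_{0,i}$ and $X_{j,0}$ be samples from $\pi_{\lambda_0}$. For $i,j\ge1$ let
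\[
X_{j,i}=\Cross(X_{j,i-1},X_{j-1,i}),
\]
where the two arguments are generated independently and in parallel. Put $e_{j,i}=\KL{X_{j,i}}{\pi_{\lambda_j}}$. Then $e_{0,i}=0$ and $e_{j,0}\le2m\log\lambda_0$. Lemma~\ref{lem:cross} and induction give
\[
e_{j,i}\le2m\log\lambda_0\cdot(2A)^j\,2^{-i}.
\]
By Pinsker's inequality, $i=O(\log(mW/\delta))$ gives any inverse polynomial error. The recursion has $r+i$ levels and at most $2^{r+i}$ leaves, which is polynomial.

\emph{Perfect matchings.} The unmatched ports can always be paired by links, so $Z(H-S)\le W^{|S|/2}Z(H)$ for every set $S$ of ports. Hence $Z_{1/\lambda_0}(H)\le(1+1/(2m))^mZ(H)\le2Z(H)$. A sample from $\pi_{1/\lambda_0}$ is thus perfect with probability at least $1/2$, and we keep the first perfect one among parallel samples.

\emph{Counting.} Pass from $\lambda_0$ to $1/\lambda_0$ in $O(m\log\lambda_0)$ steps, each of ratio at least $1-1/(2m)$. Each ratio of consecutive partition functions is the mean of a $[1/2,1]$-valued variable under a law we can sample. The last ratio $Z(H)/Z_{1/\lambda_0}(H)$ is a probability of at least $1/2$. Estimate all of them in parallel and multiply.
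\end{proof}

The block samples are again instances of the planar problem.

\begin{lemma}\label{lem:gadget}
For a block with $b$ vertices, sampling $\pi_\lambda$ and computing $Z_\lambda$ reduce in $\mathsf{NC}$ to sampling and counting the perfect matchings of a weighted planar graph with at most $4b+1$ vertices.
\end{lemma}

\begin{proof}
If there are no ports, there is nothing to do. Otherwise embed the block with an extra vertex joined to its ports, and let $u_1,\dots,u_t$ be their cyclic order around that vertex. Replace the extra vertex by triangles $a_ib_ic_i$, edges $c_ib_{i+1}$ for $i<t$, and edges $u_ia_i$. The edges $u_ia_i$ have weight $\lambda$, and the other new edges have weight $1$. If the total number of vertices is odd, attach a pendant vertex to $c_t$. The graph is planar.

Each triangle must have an odd number of vertices matched outside it, and this determines its own edges. So a matching of the block that covers all non-ports extends in exactly one way, triangle by triangle. The last triangle is consistent because the total number of vertices is even. The extension contributes a factor $\lambda$ for each unmatched port.
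\end{proof}

\section{Correcting the draft: proof of Theorem~\ref{thm:main}}\label{sec:main}

We use induction on $k$. For $k=1$, reveal the edges one at a time using exact marginals. Assume the theorem for $k$.

It suffices to carry out one \emph{stage} on a connected graph, in depth $n^{1/(k+1)}\polylog N$ and with error $O(\delta)$. A stage samples the matching on a set of edges whose removal leaves components of at most $n/2$ vertices. Given the outcome, these components, with their matched vertices deleted and their original weights, are independent planar instances. We treat them in parallel. There are $O(\log n)$ levels of stages and at most $n^2$ stages in total, so we may rescale $\delta$ accordingly.

Apply Theorem~\ref{thm:draft} with $B=\lceil n^{1/(k+1)}\rceil$. If it returns a vertex, sample the edge at that vertex from its exact marginal. Otherwise we must sample the pattern $z\sim P$.

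\medskip\noindent\textbf{One batch of recursive calls.}
Conditioning the draft on a prefix deletes some marked edges and some pairs $s_e,t_e$. The result still has a perfect matching, since all remaining ports are joined by links. So it is an assembly of the same width, and its blocks are blocks of $\Gd$. We can therefore generate in advance, in one parallel batch, all block samples that Proposition~\ref{prop:assembly} will need during the stage. By Lemma~\ref{lem:gadget} and the induction hypothesis, this takes polynomial work and depth
\[
(4n/B+1)^{1/k}\polylog N\le n^{1/(k+1)}\polylog N.
\]

Let $\delta'=1/\poly(N)$ be sufficiently small. Reserve part of the batch, together with a fixed string of random bits, for counting. Taking the median of $O(|F|+\log(1/\delta))$ independent estimates defines a function $\widehat P$ on prefixes. By a union bound over all prefixes, with probability at least $1-\delta$ it satisfies $\widehat P(a)=(1\pm\delta')\Pd(a)$ for every $a$. Fix such a $\widehat P$. Each of its values is computable in polylogarithmic depth, as is each value of $P$.

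\medskip\noindent\textbf{One round of speculation.}
Let $a$ be the prefix sampled so far. Write $P_a(b)=P(ab)/P(a)$, and define $\Pd_a$ and $\widehat P_a$ in the same way. Call $b$ a \emph{phrase} if it is a minimal nonempty extension such that either $P_a(b)>4\widehat P_a(b)$ or $ab$ is a complete pattern. Every completion of $a$ starts with exactly one phrase. We sample the next phrase from $P_a$ by rejection.

Suppose $\ell$ positions remain. In one trial, draw a completion from $\Pd_a$ and a uniform $i\in\{1,\dots,\ell\}$. Let $b^-$ be the first $i-1$ bits of the completion, and form $b$ by appending a uniform bit. If $b$ is a phrase, accept it with probability
\[
\frac{P_a(b)}{4\widehat P_a(b^-)}.
\]
This is at most $1$, because $P_a(b)\le P_a(b^-)\le4\widehat P_a(b^-)$. With an exact draw from $\Pd_a$, the trial outputs each phrase $b$ with probability $(1\pm O(\delta'))P_a(b)/(8\ell)$.

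Run $O(\ell\log(1/\delta'))$ trials in parallel, each with fresh block samples and sufficiently high accuracy, and take the first accepted phrase. Its law is within $O(\delta')$ of $P_a$ on phrases. The round takes polylogarithmic depth.

\medskip\noindent\textbf{The number of rounds.}
Consider the ideal process that draws every phrase exactly from $P_a$. Its output has law $P$. Each phrase before the last satisfies $P_a(b)>4\widehat P_a(b)\ge2\Pd_a(b)$. So after $j$ such phrases, the current prefix has $P(a)>2^j\Pd(a)$. By property 3 of Theorem~\ref{thm:draft}, the ideal process finishes within $O(B\log(n/\delta))$ rounds with probability at least $1-\delta$.

We stop the actual process after that many rounds, reporting failure if it has not finished. Coupling the two processes round by round gives total error $O(\delta)$. The rounds take depth $B\polylog N$ and polynomial work. This completes the stage and the induction.\qed

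\appendix

\section{Entropy contraction: proof of Lemma~\ref{lem:cross}}\label{app:cross}

\subsection{Divergence along a protocol}

Put $D(x,y)=x\log(x/y)-x+y$, so that $D(x,y)\ge(\sqrt x-\sqrt y)^2$. Let $p>0$ and $q\ge0$ be measures on the leaves of a finite rooted tree. Write $p(u),q(u)$ for their masses below a node $u$. Define
\[
d_u(q\|p)=\sum_{v\text{ child of }u}D\Big(q(v),\,q(u)\frac{p(v)}{p(u)}\Big),\qquad\Delta(q\|p)=\sum_{\text{leaves }\ell}D(q(\ell),p(\ell)).
\]
Each $d_u$ is nonnegative and convex in $q$. The chain rule gives $\sum_ud_u\le\Delta$. For probability measures, both sides equal $\KL qp$.

Now suppose the tree is a protocol for two players, each holding a matching. At each node one player announces a function of their own matching, and the leaves determine both matchings. Let $K_i$ be the sum of $d_u$ over the nodes of player $i$.

\begin{lemma}\label{lem:player}
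Let $p=p_1\otimes p_2$ be a product law, and let $q$ be a law with marginals $q_1,q_2$. Then $\KL{q_i}{p_i}\le K_i(q\|p)$ for $i=1,2$.
\end{lemma}

\begin{proof}
Write $q/p=\alpha_1\alpha_2$, where $\alpha_i$ is the product of the ratios of transition probabilities at the nodes of player $i$. Use the ratio $1$ at nodes of $q$-mass zero. Then $K_i=\mathbb E_q\log\alpha_i$. Since $p$ is a product, $\sum_yp_2(y)\alpha_2(x,y)=1$ for each $x$. With $g=q_1/p_1$, Jensen's inequality gives $\mathbb E_q\log(g/\alpha_1)\le\log\mathbb E_p[g\alpha_2]=0$. The case $i=2$ is symmetric.
\end{proof}

\begin{lemma}\label{lem:reweight}
Let $\xi$ be a function on the leaves with $|\xi|\le1$. For $|t|\le1/2$ put $q_t=(1+t\xi)q$ and $p_t=(1+t\xi)p$. For any set $\mathcal U$ of nodes,
\[
\sum_{u\in\mathcal U}d_u(q_t\|p_t)\le C\sum_{u\in\mathcal U}d_u(q\|p)+Ct^2\Delta(q\|p).
\]
\end{lemma}

\begin{proof}
Fix a node $u$ and a child $v$, and put $x=q(v)$ and $y=q(u)p(v)/p(u)$. Let $g$ and $h$ denote the conditional means of $\xi$ under $q$ and $p$, with $g=0$ at nodes of $q$-mass zero. The term of $v$ in $d_u(q_t\|p_t)$ is
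\[
e_t=(1+tg_v)\,D(x,yr_t),\qquad r_t=\frac{(1+tg_u)(1+th_v)}{(1+tg_v)(1+th_u)}\in[1/9,9].
\]
The numerator of $r_t-1$ is a polynomial in $t$ of degree at most two that vanishes at $0$. Hence $|r_t-1|\le C|t|\max_\pm|r_{\pm1/2}-1|$. For $r\in[1/9,9]$ we have
\[
D(x,yr)\le C\big(D(x,y)+y(r-1)^2\big),\qquad y(r-1)^2\le C\big(D(x,y)+D(x,yr)\big).
\]
The first follows from $D(x,yr)=D(x,y)+(y-x)\log r+y(r-1-\log r)$ and $|x-y|\le D(x,y)+2\sqrt{yD(x,y)}$. The second follows from the triangle inequality for square roots. Together these give $e_t\le Ce_0+Ct^2(e_{1/2}+e_{-1/2})$. Sum over $u\in\mathcal U$ and their children, and use $\Delta(q_{\pm1/2}\|p_{\pm1/2})\le\frac32\Delta(q\|p)$.
\end{proof}

\subsection{Exploring the paths}

Assume $s\le1/4$. Let $X'=\Cross(X,Y)$, and let $Y'$ be the matching formed by the remaining edges of the union, counted with multiplicity. We run the same protocol on the input pair $(Y,X)$, with reference law $\pi_{\lambda'}\otimes\pi_\lambda$, and on the output pair $(X',Y')$, with reference law $\pi_\lambda\otimes\pi_{\lambda'}$.

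The protocol has one \emph{phase} for each port $v$, in a fixed order, skipping ports that have already been deleted. Both players announce whether $v$ is unmatched. If it is matched in both matchings, it ceases to be a port. Otherwise the players reveal the component of $v$ by alternately announcing the next edge, or that there is none, and the component is deleted. After these phases, both players hold perfect matchings of the same residual graph, which they announce in a final phase. At every phase, the input and output runs have the same residual graph and the same ports.

Consider a phase before the final one, and condition on the past. Let $p$ and $p'$ be the input and output reference laws of its outcome $\ell$. They depend only on the residual graph and its ports. Say that $\ell$ has type $+$ if it reveals a path with two endpoints unmatched for player 1. Say that it has type $-$ if the same holds for player 2. Let $\bar\ell$ be the outcome with the players exchanged. Comparing weights gives
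\[
\frac{p'(\ell)}{p(\ell)}=\begin{cases}1-s&\text{for type }+,\\(1-s)^{-1}&\text{for type }-,\\1&\text{otherwise,}\end{cases}\qquad\text{and}\qquad p'(\ell)=p(\bar\ell).
\]
The output outcome equals the input outcome, except that an outcome $\ell$ of type $+$ becomes $\bar\ell$ with probability $s$.

Condition on the input's past and on the earlier coins, and let $q=fp$ be the law of the input outcome. The coins are independent of the input, so they do not affect $q$. The output outcome has law
\[
q'=\big((1-s)f+sg\big)p',
\]
where $g(\ell)=f(\bar\ell)$ for type $-$ and $g=f$ otherwise. Note that $\Delta(gp'\|p')\le2\KL qp$. By convexity and Lemma~\ref{lem:reweight} with $t=2s$, within this phase we have
\[
K_1(q'\|p')\le K_1(fp'\|p')+s\,\Delta(gp'\|p')\le C\,K_1(q\|p)+Cs\,\KL qp.
\]
In the final phase the input and output coincide, as do their reference laws, so the same bound holds.

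By convexity, conditioning only on the output's past can only decrease the expectation of the left-hand side. Now sum over the phases. By Lemma~\ref{lem:player}, the left-hand sides sum to at least $\KL{X'}{\pi_\lambda}$. Since $X$ and $Y$ are independent, the input has total divergence $K_1+K_2=\KL Y{\pi_{\lambda'}}+\KL X{\pi_\lambda}$. Lemma~\ref{lem:player} for player 2 then shows that the input has $K_1\le\KL Y{\pi_{\lambda'}}$. Therefore
\[
\KL{X'}{\pi_\lambda}\le C\,\KL Y{\pi_{\lambda'}}+Cs\big(\KL Y{\pi_{\lambda'}}+\KL X{\pi_\lambda}\big).
\]
Choosing $s_0$ with $Cs_0\le1/4$ proves the lemma.\qed

\end{document}
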